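# The Cost of the Matrix ℓ₁ Norm in Rank-Based Inverse Correlation Estimation for Elliptical Distributions with Unrestricted Generator

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of a $d\times d$ inverse correlation matrix from the ranks of $n$ elliptical observations whose generating variable is unknown and unrestricted. The matrix has at most $s$ nonzero entries per column, $\ell_1$ norm at most $M$, and largest eigenvalue at most $\kappa$. The EPIC estimator of Zhao and Liu has $\ell_1$ and spectral error $O(\kappa Ms\sqrt{\log d/n})$. The factor $M$ can be removed for Gaussian data. We show that it is essentially unavoidable here. Suppose that $\kappa$ and $s$ exceed a universal constant, $\kappa\le M\le\kappa\sqrt s$, $d$ exceeds a fixed power of $sM$, and $n\ge\kappa^4s^2\log d$. Then this bound, truncated at $\kappa$, and the max norm bound $M^2\sqrt{\log d/n}$ are also lower bounds, up to constants and a fixed power of $M^{1/\kappa}\log M/\log\kappa$. They hold for every rank-based estimator, and for every estimator in the transelliptical model. For large fixed $\kappa$ and $M=\kappa\sqrt s$, spectral consistency therefore needs $s^{3-\varepsilon}\log d$ observations, although $n\gg s^2\log d$ suffices for Gaussian data.**

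***Index Terms*— Precision matrix, minimax lower bound, rank-based estimation, transelliptical model, Fisher information.**

## I. Introduction

We ask how accurately a sparse inverse correlation matrix can be recovered from ranks. Let $X$ be a $d$-dimensional elliptical vector with correlation matrix $Z$, and let $\Gamma=Z^{-1}$. Following Zhao and Liu [17], we assume that $\Gamma$ belongs to

$$\mathcal U(s,M,\kappa)=\Big\{\Gamma\succ0:\ \operatorname{diag}(\Gamma^{-1})=I,\ \|\Gamma\|_2\le\kappa,\ \|\Gamma\|_1\le M,\ \max_j\|\Gamma_{*j}\|_0\le s\Big\}.$$

Write $\lambda=\sqrt{\log d/n}$. The central step of their EPIC method inserts the transformed Kendall's tau matrix into a calibrated linear program. With the dependence on $\kappa$ made explicit, its errors are

$$O(\kappa Ms\lambda)\ \text{ in the }\ell_1\text{ and spectral norms},\qquad O(M^2\lambda)\ \text{ in the max norm}.\tag{1}$$

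The first bound improves the rate $M^2s\lambda$ of CLIME and its rank-based version [2], [11]. Both bounds hold uniformly over the generating variable and over monotone transformations of the margins.

Earlier work suggests that the remaining factor $M$ is an artifact. For Gaussian data and bounded $\kappa$, the scaled lasso attains the spectral rate $s\lambda$ [15]. For the Gaussian copula, normal scores give rank-based bounds free of the $\ell_1$ norm [16]. For transelliptical data with bounded condition number, single entries can be estimated at the parametric rate under Gaussian-type sample size conditions [1].

The lower bounds that we know of do not settle the question, for two reasons. (i) They come from Gaussian submodels [1], [3], [10], so they cannot exceed the rate in [15]. (ii) The factor $M$ in the lower bound of [3] is a scale factor. The least favorable matrices there are close to $(M/2)I$, which is excluded when $M\gg\kappa$.

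We prove that both bounds in (1) are nearly optimal for rank-based estimation, the first after truncation at $\kappa$. The result holds under conditions (H.1)–(H.3) below, which require a sufficiently large $\kappa$ and a polynomially large dimension. The gap is a fixed power of

$$\mathcal L=M^{1/\kappa}\,\frac{\log M}{\log\kappa}.\tag{2}$$

For fixed $\kappa$, the setting of [17], the gap is $M^{O(1/\kappa)}$. Hence neither exponent of $M$ in (1) can be lowered by a fixed amount for all $\kappa$. If $\kappa\ge M^\varepsilon$ for a fixed $\varepsilon>0$, the gap is a constant. We also determine the Frobenius rate, which does not involve $M$.

§II defines the models. §III describes the construction, §IV states the results, and §V discusses their scope. The appendices contain the proofs.

## II. Background

For a matrix, $\|\cdot\|_1$ is the largest column $\ell_1$ norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise max norms. We write $e_j$ for a coordinate vector and $\mathbf 1_\alpha$ for the indicator vector of a set $\alpha$. The letters $c,C$ denote positive universal constants that may change between occurrences.

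*Definition II.1:* We write $X\sim EC(0,\xi,Z)$ if $X=\xi Z^{1/2}U$, where $U$ is uniform on the unit sphere and the generating variable $\xi>0$ is continuous, independent of $U$, and normalized by $\mathbb E\xi^2=d$.

We compare three experiments, each with $n$ independent observations and $Z^{-1}\in\mathcal U(s,M,\kappa)$.

- **(R) Ranks.** We observe the coordinatewise ranks of a sample from $EC(0,\xi,Z)$, with $\xi$ unknown.
- **(T) Transelliptical data** [11]. We observe copies of $(f_1(X_1),\dots,f_d(X_d))$, where $X\sim EC(0,\xi,Z)$. Both $\xi$ and the continuous, strictly increasing functions $f_j$ are unknown.
- **(S) Signs.** We observe copies of $\operatorname{sign}(g)$, where $g\sim\mathcal N(0,Z)$. This is the latent Gaussian model of [5] with zero thresholds.

Estimators may be randomized and may depend on $(s,M,\kappa)$. We assume the following, where the universal constant $C_0$ is chosen after all other constants:

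(H.1) $\kappa\ge C_0$, $s\ge C_0$, and $\kappa\le M\le\kappa\sqrt s$;

(H.2) $d\ge(sM)^{C_0}$;

(H.3) $\kappa^2s\lambda\le1$.

*Remark 1:* The range of $M$ in (H.1) is the natural one, because $\|\Gamma\|_2\le\|\Gamma\|_1\le\sqrt s\|\Gamma\|_2$. For fixed $\kappa$, (H.3) eventually follows from the assumption $s^2\log d/n\to0$ of [17].

## III. Method

The argument has three steps. We first reduce (R) and (T) to (S). We then mask a Gaussian vector so that its signs reveal little about averages over large groups of coordinates. Finally we build sparse matrices whose important entries depend mainly on such averages.

### A. Reduction to Signs

Fix a norm and a threshold $t$. For each experiment, let $\mathcal R_n=\inf_{\widehat\Gamma}\sup\mathbb P(\|\widehat\Gamma-\Gamma\|\ge t)$, where the supremum is over all unknowns.

*Proposition III.1:* We have $\mathcal R^{\rm S}_n\le\mathcal R^{\rm T}_n\le\mathcal R^{\rm R}_n\le\mathcal R^{\rm S}_{\lfloor n/2\rfloor}$.

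The proof is in Appendix A.

### B. Masking Cell Averages

Let $\mathcal V$ be a finite set partitioned into *cells*, and let $\mathcal S$ be the span of the cell indicators. On each cell, place a multigraph of degree at most $C$ whose Laplacian has spectral gap at least 1. For large cells such graphs exist because a random 6-regular multigraph has second adjacency eigenvalue at most $2\sqrt5+o(1)<5$ with high probability [6]. For small cells, use complete graphs. The direct sum $L$ of these Laplacians vanishes on $\mathcal S$ and satisfies $L\succeq I$ on $\mathcal S^\perp$.

Let $r\ge10$ be the integer supplied by Lemma 1. For a small universal constant $c_1$, put

$$k=c_1\kappa,\qquad q=\lfloor c_1s/r\rfloor,\qquad N=\min\{q,\lfloor M^2/\kappa^2\rfloor\}.$$

Define

$$B=\Big(kL+\sum_\alpha|\alpha|^{-1}\operatorname{diag}(\mathbf 1_\alpha)\Big)^{-1}=\sum_\alpha\mathbf 1_\alpha\mathbf 1_\alpha^\top+B',\qquad 0\preceq B'\preceq I/k,$$

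where $\alpha$ runs over the cells. Let $P=\mathbf 1_r\mathbf 1_r^\top/r$. To a matrix $H\succ0$ indexed by $\mathcal V$ we associate

$$\Sigma=k^{-1}P\otimes H^{-1}+(I-P)\otimes B,\qquad \Sigma^{-1}=kP\otimes H+(I-P)\otimes B^{-1}.\tag{3}$$

Thus $X\sim\mathcal N(0,\Sigma)$ is the sum of $(kr)^{-1/2}\mathbf 1_r\otimes\eta$, with *signal* $\eta\sim\mathcal N(0,H^{-1})$, and an independent mask whose law does not depend on $H$. Let $Y=\operatorname{sign}(X)$, with law $Q_H$. Let $\Gamma(H)$ be the inverse correlation matrix of $X$, padded by an identity block to dimension $d$.

We call $H$ *admissible* if

$$\max_\alpha|\alpha|\le M^{23},\qquad\|H\|_2\le C_1,\qquad\max_v(H^{-1})_{vv}\le4,\tag{4}$$

$$\|H\|_1\le C_1\sqrt N,\qquad\max_v\|H_{*v}\|_0\le C_1q,\qquad r|\mathcal V|\le d.\tag{5}$$

Here $C_1$ is a universal constant large enough for the examples below, and $c_1$ is chosen after it.

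*Lemma 1:* There is an integer $r=r(M,\kappa)$ with $10\le r\le C\min\{\mathcal L^C,\sqrt{M/\kappa}\}$ for which the following holds. Let $H$ satisfy (4), and let $F$ be symmetric with

$$H^{-1}FH^{-1}=\sum_{\alpha,\alpha'}E_{\alpha\alpha'}\mathbf 1_\alpha\mathbf 1_{\alpha'}^\top .$$

Then the Fisher information of $u\mapsto Q_{H+uF}$ at $u=0$ satisfies

$$\tfrac14\operatorname{Var}\big(\mathbb E[\eta^\top F\eta\mid Y]\big)\le C\,(r^5/k)^2\,\|E\|_F^2.\tag{6}$$

The proof is in Appendix B. The cell sizes do not appear in (6). Up to a power of $r$, the signs of a whole cell are no more informative about its average than one observation with unit noise.

*Remark 2:* The intuition resembles additive secret sharing. Each cell is copied $r$ times, and the copies receive masks that sum to zero. Removing the masks requires all copies. With high probability, one copy is pushed so far from zero that its signs all agree, and then its position is lost.

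By (H.1), $r\le Cs^{1/4}$. Hence $k,q,N\ge1$ and

$$q\ge cs/r,\qquad N\ge cM^2/(\kappa^2r),\qquad k^2N\le M^2,\qquad k^2q\lambda\le1.\tag{7}$$

For admissible $H$, the diagonal entries of $\Sigma$ lie in $[1/2,3]$. By (3), $\Gamma(H)$ has spectral norm at most $Ck$, $\ell_1$ norm at most $Ck\sqrt N$, and at most $Crq$ nonzero entries per column. So $\Gamma(H)\in\mathcal U(s,M,\kappa)$ when $c_1$ is small. For $v,v'$ in different cells, (3) also gives

$$\Gamma(H)_{(i,v),(i',v')}=\gamma_{vv'}\,\frac kr\,H_{vv'},\qquad\gamma_{vv'}\in[1/2,3].\tag{8}$$

### C. A Tree Block

Let $\Pi$ map a vector to the list of its cell averages.

*Lemma 2:* There is a set $\mathcal T$ with $|\mathcal T|\le M^{23}$, partitioned into cells, one of which is a singleton $\{o\}$. It carries a matrix $G\succ0$, a diagonal matrix $D$ with $D_{oo}=\|D\|_2=1$, and a vector $\phi\in\mathcal S$ with the following properties.

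(a) $G$ and $D$ preserve $\mathcal S$. Moreover $\|G\|_2\le C$, $\|G\|_1\le C\sqrt N$, $\|G_{*v}\|_0\le CN$ and $(G^{-1})_{vv}\le2$ for all $v$.

(b) $D=e_oe_o^\top-\phi\phi^\top+D_1$, where $(G^{-1})_{oo}=1$, $\phi^\top G^{-1}\phi\le3$ and $\|G^{-1/2}D_1G^{-1/2}\|_F\le1/(k\sqrt N)$.

(c) $\|\Pi G^{-1/2}\|_2\le3$ and $\|\Pi G^{-1}(e_o-\phi)\|_2\le2/\sqrt N$.

If $N=1$, then $\mathcal T=\{o\}$.

The proof is in Appendix C. We will couple copies of this block through $D$. By (c), the effects of $e_oe_o^\top$ and $\phi\phi^\top$ on the covariances of cell averages cancel up to a factor $N^{-1/2}$. This is the source of the factor $M$.

## IV. Statistical Properties

Let $m=\lfloor d/(2qr|\mathcal T|)\rfloor$, so that $m\ge\sqrt d$ by (H.2). Take $2qm$ copies of $\mathcal T$, called *blocks*. Let $A$ be a symmetric matrix indexed by the blocks, with entries in $\{0,\pm1\}$, zero diagonal, and at most $2q$ nonzero entries per column. For a small universal $c_2\le1/20$, put

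$$H_A=I\otimes G+\theta\,A\otimes D,\qquad\theta=c_2\min\Big\{\frac{k\sqrt N\lambda}{r^5},\ \frac1q\Big\}.\tag{9}$$

By Lemma 2(b), $\widetilde D=G^{-1/2}DG^{-1/2}$ satisfies $\|\widetilde D\|_F\le5$. Hence $\|\theta A\otimes\widetilde D\|_2\le1/2$, and $H_A$ is admissible by Lemma 2(a).

The next lemma shows that the sign of an edge with a random endpoint cannot be detected. Write $\Delta_{ab}=e_ae_b^\top+e_be_a^\top$.

*Lemma 3:* Let $a$ be a block, and let $\mathcal B\not\ni a$ be a set of blocks with $m/2\le|\mathcal B|\le m$. Let $Q$ and $Q_b^\pm$ be the sign laws for $H_A$ and $H_{A\pm\Delta_{ab}}$. Then

$$\chi^2(Q_b^\pm\,\|\,Q)\le\lambda^2/100\quad\text{for all }b\in\mathcal B,\tag{10}$$

$$\mathrm{TV}\Big(\frac1{|\mathcal B|}\sum_{b\in\mathcal B}(Q_b^+)^{\otimes n},\ \frac1{|\mathcal B|}\sum_{b\in\mathcal B}(Q_b^-)^{\otimes n}\Big)\le\frac1{5q}.\tag{11}$$

The proof is in Appendix D.

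### A. Lower Bounds

*Theorem IV.1:* Suppose that (H.1)–(H.3) hold, and let $\widehat\Gamma$ be any estimator in experiment (R), (T) or (S). For each of the following inequalities, there is a distribution in the experiment under which it holds with probability at least $1/4$:

$$\min\{\|\widehat\Gamma-\Gamma\|_1,\ \|\widehat\Gamma-\Gamma\|_2\}\ge c\min\Big\{\mathcal L^{-C}\kappa Ms\sqrt{\frac{\log d}n},\ \kappa\Big\},\tag{12}$$

$$\|\widehat\Gamma-\Gamma\|_{\max}\ge c\,\mathcal L^{-C}M^2\sqrt{\frac{\log d}n},\tag{13}$$

$$\frac1d\|\widehat\Gamma-\Gamma\|_F^2\ge c\,\kappa^4\,\frac{s\log d}n.\tag{14}$$

The proof is in Appendix E.

*Corollary IV.2:* For every $\varepsilon\in(0,1)$ there is $\kappa_\varepsilon$ with the following property. Fix $\kappa\ge\kappa_\varepsilon$, let $s\to\infty$ and $M=\kappa\sqrt s$, and assume (H.2). If $n\le s^{3-\varepsilon}\log d$, then no estimator in (R), (T) or (S) is uniformly consistent in the spectral norm.

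*Proof:* By Proposition III.1 and monotonicity of $\mathcal R_n^{\rm S}$, we may take $n=\lceil s^{3-\varepsilon}\log d\rceil$. Then (H.3) holds for large $s$, and $Ms\lambda\ge s^{\varepsilon/2}$. If $\kappa_\varepsilon$ is large, then eventually $\mathcal L^C\le s^{\varepsilon/4}$, so the right side of (12) equals $c\kappa$. □

For Gaussian data over the same class, $s^2\log d/n\to0$ suffices for consistency [15, Theorem 1].

### B. Comparison with Upper Bounds

Let $\widehat Z=[\sin(\pi\widehat\tau_{jl}/2)]$ be the transformed Kendall's tau matrix, and let $\lambda_0=7\lambda$. The EPIC estimate of column $j$ solves

$$\min_{\gamma,t}\ \|\gamma\|_1+t/2\quad\text{s.t.}\quad\|\widehat Z\gamma-e_j\|_\infty\le\lambda_0t,\quad\|\gamma\|_1\le t.\tag{15}$$

*Proposition IV.3:* In (R) and (T), the following hold with probability at least $1-1/d$.

(i) The solution of (15) satisfies $\|\widehat\Gamma-\Gamma\|_1\le16\kappa Ms\lambda_0$ and $\|\widehat\Gamma-\Gamma\|_{\max}\le4M^2\lambda_0$. An $\ell_1$-nearest symmetric matrix to $\widehat\Gamma$ has spectral error at most $32\kappa Ms\lambda_0$.

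(ii) There exists $\check\Gamma\in\mathcal U(s,M,\kappa)$ with $\|\check\Gamma^{-1}-\widehat Z\|_{\max}\le\lambda_0$. Every such matrix satisfies $d^{-1}\|\check\Gamma-\Gamma\|_F^2\le8\kappa^4s\lambda_0^2$.

Part (i) is the result of [17] with explicit constants. Part (ii) uses the curvature argument of [13]. Appendix F gives short proofs of both.

The zero matrix has spectral error at most $\kappa$. Under (H.1)–(H.3), the results therefore compare as follows.

| Loss | Bound in [17] | Minimax rate in (R) and (T) | Gap |
|---|---|---|---|
| Spectral | $\kappa Ms\lambda$ | $\min\{\kappa Ms\lambda,\kappa\}$ | $C\mathcal L^C$ |
| $\ell_1$, when $Ms\lambda\le1$ | $\kappa Ms\lambda$ | $\kappa Ms\lambda$ | $C\mathcal L^C$ |
| Max | $M^2\lambda$ | $M^2\lambda$ | $C\mathcal L^C$ |
| Squared Frobenius, divided by $d$ | $\kappa^2M^2s\lambda^2$ | $\kappa^4s\lambda^2$ | $C$ |

## V. Discussion and Conclusion

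Under (H.1)–(H.3), the inverse correlation step of EPIC is nearly minimax in the max norm, and in the $\ell_1$ and spectral norms when $Ms\lambda\le1$. Its squared Frobenius bound exceeds the minimax rate by the order $(M/\kappa)^2$. We do not claim that the estimator in Proposition IV.3(ii) can be computed efficiently.

A different limitation of ranks appears in [14], for mutual information estimation as a bivariate correlation tends to one. Our obstruction persists when the smallest eigenvalue of $Z$ is bounded away from zero.

Three restrictions should be kept in mind.

1. The least favorable generating variable depends on $n$ and $d$, and its kurtosis is not uniformly bounded. The theorem concerns the inverse correlation step of [17], whose guarantees are uniform in the generator. It gives no lower bound under the fourth moment condition that [17] uses for marginal variances. Nor does it cover estimators that use the magnitudes of untransformed elliptical data.
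2. The largest eigenvalue of $Z$ grows with $M/\kappa$ in our examples for (12) and (13). The class of [17] allows this, whereas that of [1] does not.
3. We do not determine the exact exponent of $M$ at a given fixed $\kappa$, and we do not treat $\kappa<C_0$.

## Appendix A: Proof of Proposition III.1

Ranks are unchanged by the $f_j$, which gives the middle inequality.

For independent copies $X,X'$, the vector $Z^{-1/2}(X-X')$ is spherically symmetric and almost surely nonzero. So $\operatorname{sign}(X-X')$ has the law of $\operatorname{sign}(g)$; this is the fact behind the sine formula for Kendall's tau [9]. These signs are functions of the ranks, and disjoint pairs give the last inequality.

For the first inequality, fix $a>1$, an integer $K_0$, and $\epsilon\in(0,1/2)$. Let $K$ be uniform on $\{1,\dots,K_0\}$ and independent of $g$. Let $\rho_l$ be proportional to $a^{3l}$, with $\mathbb E\rho_K^2=1$. Then $X=\rho_Kg$ is elliptical, with a generator whose law does not depend on $Z$.

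The intervals $[\rho_l/a,\rho_la]$ are disjoint. Draw independent variables $U_{jl}$, uniform on $[0,1/2]$. Let $f_j$ be an odd, strictly increasing, piecewise linear function that maps the $l$th interval onto $[l+U_{jl},\,l+U_{jl}+\epsilon]$. This defines a prior on the transformations.

Consider the event that $K_1,\dots,K_n$ are distinct and all $|g_{ij}|$ lie in $[1/a,a]$. Conditionally on any $(K_i,g_i)_{i\le n}$ in this event, the observations are

$$\operatorname{sign}(g_{ij})\,(K_i+U_{jK_i}+\epsilon_{ij}).$$

Here the $\epsilon_{ij}\in[0,\epsilon]$ are fixed, and the $nd$ variables $U_{jK_i}$ are independent. Deleting the $\epsilon_{ij}$ changes this law by at most $2nd\epsilon$ in total variation.

Given only the signs, we can draw fresh $K_i$ and independent uniform $U'_{ij}$ and output $\operatorname{sign}(g_{ij})(K_i+U'_{ij})$. For every $Z$, this simulates the prior mixture in (T) with total variation error at most

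$$2nd\epsilon+n^2/K_0+nd\,\mathbb P\big(|g_{11}|\notin[1/a,a]\big).$$

This can be made arbitrarily small. □

## Appendix B: Proof of Lemma 1

We first treat one cell. Let $r=2p$ with $p\ge5$, and let $\delta,\sigma>0$. Put $x=W+\nu\mathbf 1_r$, where $W\sim\mathcal N(0,I-P)$ and $\nu\sim\mathcal N(0,\sigma^2)$ are independent. Define

$$\epsilon=\inf_{u>0}\big\{(1-e^{-2u^2})^{p/2}+(2\delta/u)^p\big\}.\tag{B.1}$$

*Lemma B.1:* Let $f:\mathbb R^r\to\mathbb R$ be bounded and measurable. Suppose that, as a function of any one coordinate, $f$ is constant on $[\delta,\infty)$ and on $(-\infty,-\delta]$. Then for $j=1,2$,

$$\Big|\frac{d^j}{dt^j}\mathbb Ef(x+t\mathbf 1_r)\big|_{t=0}\Big|\le\big(Cr^{3j}+\sqrt{2\epsilon}\,\sigma^{-j}\big)\|f(x)\|_{L^2}.$$

*Proof:* The $p$ differences $x_{2i}-x_{2i-1}$ are independent $\mathcal N(0,2)$ variables, independent of $\nu$. Since $\mathbb P(|\mathcal N(0,1)|\le\sqrt2u)^2\le\mathbb P(\chi_2^2\le4u^2)$, we have

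$$\mathbb P(\|x\|_\infty\le u\mid\nu)\le(1-e^{-2u^2})^{p/2}\le\min\{1,\sqrt2u\}^5.\tag{B.2}$$

Define a partition of unity by

$$\varrho^p=\delta^p+\sum_{i=1}^r(|x_i|-\delta)_+^p,\qquad\pi_0=\frac{\delta^p}{\varrho^p},\qquad\pi_i=\frac{(|x_i|-\delta)_+^p}{\varrho^p}.$$

Then $\varrho\ge\max\{\delta,\|x\|_\infty-\delta\}\ge\|x\|_\infty/2$. So (B.2) gives $\mathbb E\varrho^{-4}\le C$ and $\mathbb E[\pi_0\mid\nu]\le\epsilon$. Direct differentiation gives $|\partial_i\pi_i|\le p/\varrho$ and $|\partial_i^2\pi_i|\le3p^2/\varrho^2$.

Let $\Phi_i(t)=\mathbb E(\pi_if)(x+t\mathbf 1_r)$. For $i=0$, we differentiate the density of $\nu$. With $h_1(z)=z$ and $h_2(z)=z^2-1$,

$$|\Phi_0^{(j)}(0)|=\sigma^{-j}\big|\mathbb E[f\pi_0h_j(\nu/\sigma)]\big|\le\sqrt{2\epsilon}\,\sigma^{-j}\|f\|_{L^2}.\tag{B.3}$$

For $i\ge1$, condition on $\nu$ and integrate over the $r-1$ coordinates of $x+t\mathbf 1_r$ other than the $i$th. Their density is a constant multiple of $e^{-\|W\|_2^2/2}$. Hold them fixed and increase $t$. The $i$th coordinate then moves at speed $r$, and $W$ moves with velocity $re_i-\mathbf 1_r$. In particular, $\|W\|_2^2/2$ has derivative $rW_i$, and $W_i$ has derivative $r-1$.

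The assumption on $f$ implies $\partial_i^j(\pi_if)=f\,\partial_i^j\pi_i$. Therefore

$$\Phi_i'(0)=r\,\mathbb E\big[f\,(\partial_i\pi_i-W_i\pi_i)\big],$$

$$\Phi_i''(0)=\mathbb E\big[f\,\{r^2\partial_i^2\pi_i-2r^2W_i\partial_i\pi_i+(r^2W_i^2-r(r-1))\pi_i\}\big].$$

Differentiation under the integral is valid because $f$ and these derivatives of $\pi_i$ are bounded. Cauchy–Schwarz and $\mathbb E\varrho^{-4}\le C$ give $|\Phi_i^{(j)}(0)|\le Cr^{2j}\|f\|_{L^2}$. Summing over $i$ completes the proof. □

**Choice of $r$.** Set $\sigma=M^{-13}$ and $\delta^2=320\log M/k$. We choose $p$ so that $\epsilon\le\sigma^4$.

- If $\kappa\ge\log^2M$, then $2\sqrt\delta\le\kappa^{-1/16}$ for large $C_0$. Taking $u=\sqrt\delta$ in (B.1) gives $\epsilon\le2\kappa^{-p/16}$. So $p\ge C\log M/\log\kappa$ suffices.
- If $\kappa<\log^2M$, taking $u=4\delta$ gives $\epsilon\le\exp(-pe^{-32\delta^2}/2)+2^{-p}$. So $p\ge CM^{C/\kappa}\log M$ suffices. In this case $\log M\le C(\log M/\log\kappa)^2$.

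We therefore take $p=\lceil C_2M^{C_2/\kappa}(\log M/\log\kappa)^2\rceil$ with a large universal $C_2$. Then $r\le C\mathcal L^C$. For large $C_0$, we have $M^{C_2/\kappa}\le2(M/\kappa)^{1/4}$ and $\log M/\log\kappa\le1+\log(M/\kappa)$. Hence $r\le C\sqrt{M/\kappa}\le M$.

**Conditional independence.** Let $u_\alpha=\mathbf 1_r\otimes\mathbf 1_\alpha$. By (4) and $C_1,k,r\le M$,

$$\sigma^2\sum_\alpha u_\alpha u_\alpha^\top\preceq\sigma^2rM^{23}P\otimes I\preceq k^{-1}P\otimes H^{-1}.$$

So $X\sim\mathcal N(0,\Sigma)$ can be represented as

$$X_{iv}=W_{\alpha,i}+\nu_\alpha+\zeta_{iv},\qquad v\in\alpha.$$

Here the pairs $(W_\alpha,\nu_\alpha)$ are independent copies of $(W,\nu)$, and $\zeta$ is an independent centered Gaussian vector with $\operatorname{Var}\zeta_{iv}\le2/k$. Given $\zeta$, the sign patterns of different cells are independent.

Let $p_\alpha(\cdot\,;t)$ be the conditional probability mass function of the signs in cell $\alpha$ after $X$ is shifted by $tu_\alpha$. Its support does not depend on $t$. Put $\ell_{\alpha,j}=\partial_t^jp_\alpha/p_\alpha$ at $t=0$. These variables have conditional mean zero. With conditional $L^2$ norms, define

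$$J_\alpha=\|\ell_{\alpha,1}\|^4+\|\ell_{\alpha,2}\|^2.$$

The calculation (B.3) without $\pi_0$ shows that $J_\alpha\le3\sigma^{-4}$ always.

If $|\zeta_{iv}|<\delta$ for all $i$ and all $v\in\alpha$, then every function of the signs in that cell satisfies the assumption of Lemma B.1. By duality, $J_\alpha\le Cr^{12}$ on this event. Its complement has probability at most $2M^{24}e^{-k\delta^2/4}\le\sigma^4$. Hence

$$\mathbb EJ_\alpha\le Cr^{12}.\tag{B.4}$$

**The score.** Along $H+uF$, the derivative of $\Sigma$ at zero is

$$\dot\Sigma=-\frac1{kr}\sum_{\alpha,\alpha'}E_{\alpha\alpha'}u_\alpha u_{\alpha'}^\top.$$

The Gaussian density $\varphi$ satisfies the heat equation $\dot\varphi=\frac12\langle\dot\Sigma,\nabla^2\varphi\rangle$; see [12]. Integrating over an orthant expresses the derivative of its probability through second derivatives with respect to the shifts $u_\alpha$. Conditioning on $\zeta$, we find that the score of $Y$ is $-(2kr)^{-1}\mathbb E[\Psi\mid Y]$, where

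$$\Psi=\sum_\alpha E_{\alpha\alpha}\ell_{\alpha,2}+\sum_{\alpha\ne\alpha'}E_{\alpha\alpha'}\ell_{\alpha,1}\ell_{\alpha',1}.$$

Given $\zeta$, terms belonging to different sets of cells are orthogonal. Therefore

$$\mathbb E[\Psi^2\mid\zeta]\le\sum_{\alpha,\alpha'}E_{\alpha\alpha'}^2(J_\alpha+J_{\alpha'}).$$

By Jensen's inequality and (B.4), the Fisher information is at most $Cr^{10}k^{-2}\|E\|_F^2$. The score of $Y$ is also the conditional expectation of the signal score $-\frac12(\eta^\top F\eta-\mathbb E\eta^\top F\eta)$. This proves (6). □

## Appendix C: Proof of Lemma 2

For $N=1$, take $G=D=1$ and $\phi=D_1=0$. Now let $N\ge2$. We use a Gaussian broadcast process above the Kesten–Stigum threshold [8].

Let $h$ be the least integer with $2^{h-1}\ge k^2N^2$. Let $\mathcal T$ be the tree of depth $h$ whose root $o$ has $N$ children and whose other internal vertices have 32 children. The cells are its levels. Level $l\ge1$ has $m_l=N32^{l-1}$ vertices. Since $m_h\le32k^{10}N^{11}\le32M^{22}$, we have $|\mathcal T|\le M^{23}$.

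With independent standard normal $\varepsilon_v$, define

$$\eta_o=\varepsilon_o,\qquad\eta_v=N^{-1/2}\eta_o+\varepsilon_v\ \text{ on level 1},\qquad\eta_v=\tfrac12\eta_{\mathrm{parent}(v)}+\varepsilon_v\ \text{ on lower levels}.$$

Write this as $\eta=K\eta+\varepsilon$. Its precision matrix is $G_0=(I-K)^\top(I-K)$. We set $G=G_0+L$.

The columns of $K$ have disjoint supports, so $\|K\|_2^2\le8$. All $\eta_v$ have variance at most 2, and $G^{-1}\preceq G_0^{-1}$. The root column of $G_0$ has $N+1$ nonzero entries and $\ell_1$ norm $2+\sqrt N$. Every other column has at most 34 nonzero entries, each bounded by a constant. This proves the bounds in (a).

Both $K$ and $K^\top$ preserve $\mathcal S$. Hence $G$ preserves $\mathcal S$ and agrees with $G_0$ there. So the joint law of the level averages $t_l$ can be computed from the recursion. The variables $F_0=\eta_o$ and $F_l=2^{l-1}\sqrt N\,t_l$, $l\ge1$, have independent increments with

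$$\operatorname{Var}(F_l-F_{l-1})=4^{l-1}N/m_l=8^{-(l-1)}.$$

Thus $1\le\operatorname{Var}F_l\le15/7$. Let $\mathbf 1_h$ be the indicator of the last level, and put

$$\phi=\frac{2^{h-1}\sqrt N}{m_h}\mathbf 1_h,\qquad\beta=8^{-(h-1)},\qquad D=e_oe_o^\top-\beta\operatorname{diag}(\mathbf 1_h).$$

Then $D$ preserves $\mathcal S$, $\phi^\top\eta=F_h$, and

$$D_1=-\beta\big(\operatorname{diag}(\mathbf 1_h)-\mathbf 1_h\mathbf 1_h^\top/m_h\big).$$

The range of $D_1$ lies in $\mathcal S^\perp$, where $G\succeq I$. Hence

$$\|G^{-1/2}D_1G^{-1/2}\|_F\le\beta\sqrt{m_h}=\sqrt{N/2^{h-1}}\le1/(k\sqrt N).$$

This proves (b).

For (c), we have $\|\Pi G^{-1/2}\|_F^2=\sum_l\operatorname{Var}t_l\le5$. Entry $l$ of $\Pi G^{-1}(e_o-\phi)$ is $\operatorname{Cov}(t_l,F_0-F_h)$. It vanishes for $l=0$, and equals $2^{-(l-1)}N^{-1/2}(1-\operatorname{Var}F_l)$ for $l\ge1$. The sum of the squared entries is at most $4/N$. □

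## Appendix D: Proof of Lemma 3

All expectations are under $H=H_A$. Let $\eta_b$ be the signal in block $b$, and let $z_b=G^{1/2}\eta_b$. The vector $z$ has covariance $\widetilde\Sigma=(I+\theta A\otimes\widetilde D)^{-1}$, with eigenvalues in $[2/3,2]$. For every block $b$,

$$\|(\widetilde\Sigma-I)(e_b\otimes I)\|_F\le2\theta\|Ae_b\|_2\|\widetilde D\|_F\le15\theta\sqrt q\le N^{-1/2}.\tag{D.1}$$

For $b\ne b'$, put $\rho_{bb'}=\|\operatorname{Cov}(z_b,z_{b'})\|_F$. By (D.1), $\sum_{b'\ne b}\rho_{bb'}^2\le1$.

Let $T_b=\eta_a^\top D\eta_b=z_a^\top\widetilde Dz_b$. The signal likelihood ratios for $A\pm\Delta_{ab}$ against $A$ are

$$R_b^\pm=e^{\mp\theta T_b}/\mathbb Ee^{\mp\theta T_b}.$$

We have $|\mathbb ET_b|\le5\rho_{ab}\le5$. Also, $T_b-\mathbb ET_b$ is a combination of independent centered $\chi_1^2$ variables whose coefficient vector has $\ell_2$ norm at most $C\|\widetilde D\|_F$. Hence $\mathbb Ee^{c|T_b|}\le C$. For small $c_2$, Taylor's formula gives

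$$\|R_b^\pm-1\pm\theta(T_b-\mathbb ET_b)\|_{L^2}\le C\theta^2,\qquad\|\sinh(\theta T_b)\|_{L^4}\le C\theta.\tag{D.2}$$

Put $g_b^\pm=\mathbb E[R_b^\pm\mid Y]-1=dQ_b^\pm/dQ-1$.

**Proof of (10).** Split $T_b=\frac12\eta^\top F\eta+\eta_a^\top D_1\eta_b$, where $F=\Delta_{ab}\otimes(e_oe_o^\top-\phi\phi^\top)$. By Lemma 2(b), the second term has standard deviation at most $C/(k\sqrt N)$.

For the first term, let $x_b=H^{-1}(e_b\otimes e_o)$ and $y_b=H^{-1}(e_b\otimes\phi)$, and define $x_a,y_a$ likewise. These vectors are constant on cells, because $H$ preserves $\mathcal S$. Since

$$H^{-1}=(I\otimes G^{-1/2})\,\widetilde\Sigma\,(I\otimes G^{-1/2}),$$

Lemma 2(b,c) and (D.1) give

$$\|\Pi x_b\|_2+\|\Pi y_b\|_2\le C,\qquad\|\Pi(x_b-y_b)\|_2\le C/\sqrt N,$$

and the same bounds for $a$. The matrix $H^{-1}FH^{-1}$ is the sum of

$$x_ax_b^\top-y_ay_b^\top=(x_a-y_a)x_b^\top+y_a(x_b-y_b)^\top$$

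and its transpose. So Lemma 1 applies with $\|E\|_F\le C/\sqrt N$.

By (7), $\theta^2\le c_2^2k^2N\lambda^2\le c_2^2\lambda$. Together with (D.2), this yields

$$\|g_b^\pm\|_{L^2}\le\frac{C\theta r^5}{k\sqrt N}+C\theta^2\le Cc_2\lambda\le\lambda/10.$$

**Near orthogonality.** Let $w_b=\sinh(\theta T_b)$. For distinct $b,b'\in\mathcal B$, let $p_1$ and $p_2$ be the densities of $(z_a,z_b,z_{b'})$ and $(z_a,-z_b,z_{b'})$. Their covariances have eigenvalues in $[2/3,2]$. The Gaussian Kullback–Leibler formula therefore gives

$$\|\sqrt{p_1}-\sqrt{p_2}\|_2\le\mathrm{KL}(p_1\|p_2)^{1/2}\le C(\rho_{ab}+\rho_{bb'}).$$

The reflection changes the sign of $w_bw_{b'}$. By Cauchy–Schwarz and (D.2),

$$|\mathbb Ew_bw_{b'}|\le\|w_bw_{b'}\|_{L^2}\,\|\sqrt{p_1}-\sqrt{p_2}\|_2\le C\theta^2(\rho_{ab}+\rho_{bb'}).$$

The Gram matrix of $(w_b)_{b\in\mathcal B}$ thus has Frobenius norm, and hence spectral norm, at most $C\theta^2\sqrt m$. For every $f\in L^2$, it follows that

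$$\frac1{|\mathcal B|}\sum_b|\mathbb Efw_b|\le C\theta m^{-1/4}\|f\|_{L^2}.\tag{D.3}$$

We have the identity $R_b^--R_b^+=2(w_b-R_b^+\mathbb Ew_b)/\mathbb Ee^{\theta T_b}$. Apply (D.3) to $f$ and to the constant 1. For every function $f$ of $Y$, we obtain

$$\frac1{|\mathcal B|}\sum_b\big|\mathbb Ef(g_b^+-g_b^-)\big|\le C\theta m^{-1/4}\|f\|_{L^2}.\tag{D.4}$$

**Proof of (11).** Let $\bar R^\pm$ be the densities of the two mixtures with respect to $Q^{\otimes n}$. Then

$$\|\bar R^+-\bar R^-\|_{L^2}^2=\frac1{|\mathcal B|^2}\sum_{b,b'}\sum_{\omega=\pm1}\omega\Big[(1+\mathbb Eg_b^\omega g_{b'}^+)^n-(1+\mathbb Eg_b^\omega g_{b'}^-)^n\Big].$$

By (10), all these inner products have absolute value at most $\lambda^2/100$. On that interval, $x\mapsto(1+x)^n$ is $nd^{1/100}$-Lipschitz. Using (D.4), $\theta\le M\lambda$ and $m\ge\sqrt d$, we bound the display by

$$Cnd^{1/100}\theta\lambda m^{-1/4}\le CM(\log d)\,d^{1/100-1/8}\le CMd^{-1/10}.$$

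By (H.2), this is at most $(5q)^{-2}$, which proves (11). □

## Appendix E: Proof of Theorem IV.1

By Proposition III.1, it suffices to find priors in (S) under which the stated inequalities have probability at least $1/3$. The padding coordinates are independent of the others and carry no information.

### 1. The $\ell_1$ and spectral norms

As in the two-directional method of [3], [4], each row carries one unknown bit and has a random support. We compare the two values of the bit by changing one edge at a time.

Split the blocks into a set $U$ of size $qm$ and sets $V_1,\dots,V_q$ of size $m$. Independently for each $j$, draw $b_j:U\to V_j$ uniformly among the maps whose fibers have at most $2q$ elements. Draw independent uniform signs $\omega_a$ for $a\in U$. Let

$$A=\sum_{a\in U}\sum_{j=1}^q\omega_a\Delta_{a,b_j(a)},\qquad\Gamma=\Gamma(H_A).$$

Given all other variables, $b_j(a)$ is uniform on the blocks of $V_j$ having fewer than $2q$ other preimages. There are at least $m/2$ such blocks. Thus Lemma 3 applies to the graph with this one edge removed.

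Fix $a$, and change the signs of its $q$ edges from $+$ to $-$ one at a time. By (11) and convexity, each change moves the marginal law of the data by at most $1/(5q)$ in total variation. The laws given $\omega_a=1$ and $\omega_a=-1$ are therefore within $1/5$. Every guess of $\omega_a$ is wrong with probability at least $2/5$.

Index the coordinates by (copy, block, vertex). Let $x$ be the indicator of the $rqm$ coordinates $(i,b,o)$ with $b\in\bigcup_jV_j$. By (8),

$$\omega_a(\Gamma^\top x)_{(i,a,o)}\ge k\theta q/2\qquad\text{for all }i\le r,\ a\in U.$$

For each of these $rqm$ pairs $(i,a)$, guess $\omega_a$ by the sign of $(\widehat\Gamma^\top x)_{(i,a,o)}$, breaking ties arbitrarily. The expected fraction of wrong guesses is at least $2/5$. So the fraction is at least $1/10$ with probability at least $1/3$.

Each wrong guess gives an entry of $(\widehat\Gamma-\Gamma)^\top x$ of magnitude at least $k\theta q/2$. Since $\|x\|_\infty=1$ and $\|x\|_2^2=rqm$, on this event

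$$\min\{\|\widehat\Gamma-\Gamma\|_1,\|\widehat\Gamma-\Gamma\|_2\}\ge\frac{k\theta q}{2\sqrt{10}}\ge c\min\{r^{-7}\kappa Ms\lambda,\ \kappa\},$$

by (7) and (9). As $r\le C\mathcal L^C$, this proves (12).

### 2. The max norm

Take a star with root $o$ and $N$ leaves. Its two cells are $\{o\}$ and the set of leaves. Put

$$G_\star=e_oe_o^\top+\sum_{v\ne o}(e_v-N^{-1/2}e_o)(e_v-N^{-1/2}e_o)^\top,\qquad w=N^{-1/2}\sum_{v\ne o}e_v,\qquad\psi=w-e_o.$$

Then $G_\star w=\psi$ and $\psi^\top w=1$. For $|u|\le1/2$, couple two stars by $H_u=I_2\otimes G_\star+u\Delta_{12}\otimes\psi\psi^\top$. Direct multiplication shows that

$$H_u^{-1}=I_2\otimes G_\star^{-1}+\big((I_2+u\Delta_{12})^{-1}-I_2\big)\otimes ww^\top.$$

These matrices are admissible. The derivative of $H_u^{-1}$ is constant on pairs of cells, with $\|E\|_F\le C/N$. By Lemma 1, the Fisher information is at most $Cr^{10}/(kN)^2$ along the whole path.

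Let $u_0=c_3kN\lambda/r^5$ for a small universal $c_3$. Then $u_0\le1/2$ by (7). Integrating the square root of the information gives

$$\big\|\sqrt{Q_{H_{u_0}}}-\sqrt{Q_{H_{-u_0}}}\big\|_2\le Cc_3\lambda\le\lambda/3.$$

By Le Cam's inequality, the Bayes error for deciding between $\pm u_0$ from $n$ observations is at least $\frac14(1-\lambda^2/18)^{2n}\ge\frac14d^{-1/4}$.

Take the direct sum of $\lfloor\sqrt d\rfloor$ such pairs, with independent uniform signs. It is admissible by (H.2). The posterior factorizes over the pairs. Hence all signs are guessed correctly with probability at most $(1-d^{-1/4}/4)^{\lfloor\sqrt d\rfloor}\le1/2$.

The entry of $H_u$ joining the two roots is $u$. Guess its sign from a corresponding entry of $\widehat\Gamma$. By (7) and (8), one wrong guess implies

$$\|\widehat\Gamma-\Gamma\|_{\max}\ge ku_0/(2r)\ge c\,r^{-7}M^2\lambda.$$

This proves (13).

### 3. The Frobenius norm

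Replacing $M$ by $\kappa$ shrinks the class and preserves (H.1)–(H.3). After this replacement, $r\le C$, $N=|\mathcal T|=1$, $\theta=c_2k\lambda/r^5$ and $d\le4qrm$.

Use the prior of part 1. Guess $b_j(a)$ by a maximizer $\hat b$ of $|\widehat\Gamma_{(1,b,o),(1,a,o)}|$ over $b\in V_j$. Condition on all other prior variables. By (10) and Cauchy–Schwarz, the probability of a correct guess is at most

$$\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\big(d^{1/100}\,Q^{\otimes n}(\hat b=b)\big)^{1/2}\le\big(2d^{1/100}/m\big)^{1/2}\le1/5.$$

So with probability at least $1/3$, at least a tenth of the $q^2m$ guesses are wrong. Each wrong guess contributes at least $\frac12(k\theta/2r)^2$ to the squared error, and different guesses use disjoint entries. On this event,

$$d^{-1}\|\widehat\Gamma-\Gamma\|_F^2\ge ck^2\theta^2q\ge c\kappa^4s\lambda^2.$$

This proves (14). □

## Appendix F: Proof of Proposition IV.3

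Hoeffding's inequality for U-statistics [7] gives $\mathbb P(|\widehat\tau_{jl}-\tau_{jl}|>t)\le2e^{-\lfloor n/2\rfloor t^2/2}$. Also $Z_{jl}=\sin(\pi\tau_{jl}/2)$ by [9]. A union bound yields $\|\widehat Z-Z\|_{\max}\le\lambda_0$ with probability at least $1-1/d$. We work on this event.

(i) Let $\gamma=\Gamma_{*j}$. The pair $(\gamma,\|\gamma\|_1)$ is feasible in (15). Hence $\|\widehat\gamma\|_1\le\|\gamma\|_1\le M$ and $\hat t\le3M$. The error $v=\widehat\gamma-\gamma$ satisfies

$$\|Zv\|_\infty\le\|\widehat Z\widehat\gamma-e_j\|_\infty+\lambda_0\|\widehat\gamma\|_1\le4M\lambda_0.$$

Thus $\|v\|_\infty\le4M^2\lambda_0$. The inequality $\|\widehat\gamma\|_1\le\|\gamma\|_1$ also gives $\|v\|_1\le2\sqrt s\|v\|_2$. Therefore

$$\|v\|_1^2\le4s\kappa\,v^\top Zv\le16\kappa Ms\lambda_0\|v\|_1.$$

Projection onto symmetric matrices at most doubles the $\ell_1$ error. For symmetric matrices, the $\ell_1$ norm dominates the spectral norm.

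(ii) The matrix $\Gamma$ itself satisfies the constraint. For any $\check\Gamma$ that does, let $\Delta=\check\Gamma-\Gamma$ and $\check Z=\check\Gamma^{-1}$. Then $Z-\check Z=Z\Delta\check Z$, and $\Delta$ has at most $2sd$ nonzero entries. Hence

$$\kappa^{-2}\|\Delta\|_F^2\le\langle\Delta,Z\Delta\check Z\rangle\le2\lambda_0\sqrt{2sd}\,\|\Delta\|_F.\qquad\square$$
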